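# Step Size and Generalization at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A large step size is widely believed to keep a neural network from overfitting, but the existing theory is mostly confined to one hidden layer and assumes that training has reached a flat point. We derive generalization bounds from the step size for nonlinear networks of every depth and width. The main result concerns densely connected networks with an analytic activation, such as GELU or tanh, trained on the absolute loss by stochastic gradient descent (SGD) with a constant step size $\delta$. If the run does not diverge, most of its $T$ iterates have generalization gap at most $(\log T/\delta)^C/\sqrt n$, where $n$ is the sample size and $C$ does not depend on the widths. No convergence, flatness, weight decay or special initialization is required. The same holds for plain feedforward networks with a smoothed leaky ReLU, as long as the gradients do not vanish. For ReLU networks of depth $L\ge3$, we show that the step size threshold for convergence of SGD is exactly $2/L$, and that arbitrary labels can be memorized at every smaller step size. Generalization is restored by an arbitrarily small weight decay, or by a layerwise adaptive step size.

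## 1 Introduction

Training a network $f_\theta$ on samples $(x_i,y_i)_{i\in[n]}$ with SGD creates the dynamical system
$$\theta[t+1]=\theta[t]-\delta\,\psi_t\,\nabla_\theta f_{\theta[t]}(x_{i_t}).\tag{1}$$
The indices $i_t$ are independent and uniform on $[n]$. In terms of the error $r_t=f_{\theta[t]}(x_{i_t})-y_{i_t}$, we have $\psi_t=r_t$ for the squared loss and $\psi_t=\operatorname{sign}(r_t)\in\{\pm1\}$ for the absolute loss.

Nar and Sastry (2018) showed that if gradient descent converges on a deep linear network, then $\delta$ bounds the Lipschitz constant of the limit. They suggested that this could explain generalization, stressed that training need not converge at all, and asked for analogs for stochastic and adaptive methods. We address these questions for deep nonlinear networks. Three examples show what is involved. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm.

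**Example 1. Information without convergence:** Let $f=a^\top h(x)$, where the features $h$ may change at every step. For the absolute loss, (1) gives
$$|a[t+1]|^2=|a[t]|^2-2\delta\psi_tf(x_{i_t})+\delta^2|h(x_{i_t})|^2 .\tag{2}$$
If $a[t]$ stays bounded and $|f|\le B$, then the long-run average of $|h(x_{i_t})|^2$ is at most $2B/\delta$, however irregular the trajectory is.

**Example 2. Small features with large weights:** As $\epsilon\to0$, the function $3\epsilon^{-3}(\epsilon x-\tanh\epsilon x)$ tends to $x^3$, while its hidden values tend to zero. Extracting the term of degree $k$ in this way takes weights of order at least $\epsilon^{-k}$. For the ReLU $\sigma$, in contrast, $\sigma(u)=\epsilon^{-1}\sigma(\epsilon u)$, so an entire layer can be made small at the cost of one factor $1/\epsilon$.

**Example 3. A flat lookup table:** Let the $x_i$ be distinct points of $\{\pm d^{-1/2}\}^d$ with arbitrary labels $\pm1$, and let $h(x)=(\sigma(x),\sigma(-x))$ with $\sigma$ the ReLU. Obtain $v_i$ from $h(x_i)$ by replacing each zero entry with $-2\sqrt d$. Then $v_i^\top h(x_i)=1$, while $v_i^\top h(x)\le-1$ at every other vertex. The three-layer network $\sum_iy_i\sigma(v_i^\top h(x))$ fits all the labels and vanishes at every unseen vertex. Yet at each $x_i$, its gradient with respect to each layer has norm one.

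These examples show that:

1. the step size bounds the hidden signals of a network even when training does not converge,
2. a deep network can have small signals and very large weights,
3. such weights can memorize data in a ReLU network, whereas with a smooth activation they may have to be exponentially large to do so.

### 1.1 Our contributions

All bounds below are independent of the widths.

1. For densely connected networks with an analytic activation, every stable equilibrium of gradient descent generalizes, unless its weights are exponentially large in a power of $n$ (Theorem 1 and Corollary 1).
2. For SGD on the absolute loss, we remove the stability assumption: **a run that does not diverge does not overfit**, over as many as $\exp(n^c)$ steps. This extends to plain feedforward networks whose gradients do not vanish (Theorem 2).
3. For ReLU networks of depth at least three, we find the exact step size threshold for convergence of SGD, and show that memorization is possible at every step size below it (Theorem 3).
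4. With any positive weight decay, the stationary points of a deep ReLU network that fit the data and have small Hessian trace generalize (Theorem 4 and Corollary 2).
5. With a layerwise adaptive step size, $\delta$ bounds the global Lipschitz constant of a deep ReLU network (Theorem 5).

### 1.2 Related work

Linear stability of minima was studied by Nar and Sastry (2018) and Wu et al. (2018). For one hidden layer, it was converted into regularity and generalization bounds by Mulayoff et al. (2021), Wu and Su (2023), Qiao et al. (2024) and Liang et al. (2025, 2026). These are the results closest to ours, and they all assume either a stable minimum or a bound on the sharpness. For deep networks, Ma and Ying (2021) bounded the input gradient at the training points in terms of the flatness and the norm of the first layer.

The hypothesis that flat minima generalize goes back to Hochreiter and Schmidhuber (1997). Dinh et al. (2017) showed that sharp minima can generalize too, which motivated scale-invariant notions of flatness (Petzka et al., 2021). Flat memorizing networks with one hidden layer and biases were built by Wen et al. (2023) and Liang et al. (2026). Theorem 3 follows their idea of assigning one unit to each sample.

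That a large step size delays memorization was observed by Tanaka et al. (2018) and Andriushchenko et al. (2023). For nonconvex losses, bounds from algorithmic stability depend polynomially on the number of steps (Hardt et al., 2016; Ma et al., 2026). The time-uniform bound of Harel et al. (2025) for Langevin dynamics relies on injected noise.

We borrow several ideas. Averages of identities such as (2) are the fluctuation–dissipation relations of Yaida (2019). Livni et al. (2014) approximated sigmoid networks with small weights by polynomials. Belkin (2018) used polynomial approximation to show that smooth kernels fit noise very slowly. The balance between layers is from Du et al. (2018), and Lemma 3 is a nonlinear form of the product argument of Nar and Sastry (2018).

The **main differences** from the work on stable minima are these:

1. The networks have any number of trained nonlinear layers, and no norm of the weights enters the bounds polynomially.
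2. Theorem 2 assumes nothing about the Hessian or about convergence.
3. Counterexamples show where the one-hidden-layer theory stops being true.

## 2 Stability prevents overfitting in deep smooth networks

The samples are drawn independently from a distribution with $|y|\le1$, and $\langle\cdot\rangle$ denotes the average over them. For $q\in\{1,2\}$, let
$$R_q=\mathbb E|f(x)-y|^q,\qquad \hat R_q=\langle|f(x)-y|^q\rangle,\qquad \mathrm{gap}_q=|R_q-\hat R_q| .$$

In this section and the next, we make two assumptions.

- The input lies in $[-1,1]^d$ and has a density of at least $\rho>0$ with respect to the uniform distribution.
- The activation $\sigma$ extends to a holomorphic function with bounded derivative on a strip $|\operatorname{Im}\zeta|<\omega$. This holds for GELU, SiLU, softplus, tanh and the sigmoid.

A *dense network* of depth $L\ge2$ connects every layer to all the later ones, as in Huang et al. (2017):
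$$z_0=(1,x),\qquad Z_l=(z_0,\dots,z_l),\qquad z_{l}=W_{l}\big(Z_{l-1},\sigma(Z_{l-1})\big),\qquad f=z_L\in\mathbb R .$$
We write $Z=Z_{L-1}$ for the vector of all hidden values. The constants $C$ in Sections 2 and 3 depend only on $d$, $L$, $\rho$ and $\sigma$.

The first theorem says that once the hidden values are controlled on the training set, the weights matter only through their logarithm.

**Theorem 1.** *There is a constant $C$ with the following property. Let $n\ge3$ and $\log n\le M\le n^{1/C}$. With probability at least $1-1/n$, for $q\in\{1,2\}$, every dense network of depth $L$ and of any widths that satisfies*
$$\lambda_{\max}\langle ZZ^\top\rangle\le M,\qquad \hat R_q\le M,\qquad|\theta|\le e^M$$
*has $\mathrm{gap}_q\le M^C/\sqrt n$.*

The matrix $\langle ZZ^\top\rangle$ is a diagonal block of the Hessian of $\frac12\hat R_2$. It is therefore bounded by the step size at a stable equilibrium.

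**Corollary 1.** *Let $0<\delta\le1$ and $s\ge n\ge3$ satisfy $M:=(4/\delta)\log s\le n^{1/C}$. With probability at least $1-1/n$, every dense network with*
$$\lambda_{\max}\big(\nabla^2\tfrac12\hat R_2\big)\le4/\delta,\qquad\hat R_2\le1,\qquad|\theta|\le s$$
*has $\mathrm{gap}_2\le M^C/\sqrt n$. This includes every Lyapunov stable equilibrium of norm at most $s$ of full-batch gradient descent on $\frac12\hat R_2$ with step size $\delta$.*

The corollary also covers iterates at the edge of stability (Cohen et al., 2021), where the sharpness hovers near $2/\delta$.

**Remark 1.** Both statements fail for the ReLU. Take uniform inputs and independent random signs as labels. With high probability there is a one-hidden-layer network $u$, with weights polynomial in $n$, such that $u(x_i)=2y_i$. Scale its hidden layer down as in Example 2, and set $f=\sigma(u+1)-\sigma(u-1)-1$. At every $x_i$ the gradient with respect to the first layer is zero, and the other gradients are bounded independently of $n$. So the Hessian trace is bounded, while $\hat R_2=0$ and $R_2\ge1$.

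## 3 SGD that does not diverge does not overfit

Corollary 1 assumes a bound on the Hessian. For SGD, identity (2) makes this unnecessary. We say that a run of length $T$ on the absolute loss *does not diverge* if
$$\max_{t\le T}|\theta[t]|^2\le T\qquad\text{and}\qquad\frac1T\sum_{t<T}|r_t|\le\frac1\delta .\tag{3}$$
This is a weak requirement. The weights may become as large as a random walk with unit steps, which for large $T$ is far more than is needed to memorize the sample.

We also consider *plain networks*, which have no skip connections:
$$h_0=(1,x),\qquad z_l=W_lh_{l-1},\qquad h_l=(1,\sigma(z_l)),\qquad f=z_L .$$
For these we assume in addition that $|\sigma(u)|\ge\alpha|u|$ for some $\alpha>0$. An example is the smoothed leaky ReLU $\alpha u+(1-\alpha)\log\frac{1+e^u}{2}$.

**Theorem 2.** *There is a constant $C$ with the following property. Let $n\ge3$, $T\ge n^2$ and $\delta,\kappa,\varepsilon\in(0,1]$, and suppose that*
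$$G:=\frac1{\sqrt n}\Big(\frac{\log T}{\delta\kappa\varepsilon}\Big)^{C}\le1 .$$
*Run SGD on the absolute loss, for a network of depth $L$ and any widths, from any initialization. Then the following hold with probability at least $1-2/n$.*

*(a) For a dense network: if the run does not diverge, then $\mathrm{gap}_1\le G$ for at least $(1-\varepsilon)T$ of the iterates $\theta[0],\dots,\theta[T-1]$. Here one can take $\kappa=1$.*

*(b) For a plain network: the same conclusion holds if the run does not diverge and $|\partial f_{\theta[t]}(x_{i_t})/\partial z_l|\ge\kappa$ for all $t<T$ and $2\le l\le L-1$.*

**Remark 2.** For a small enough $c>0$ and fixed $\kappa,\varepsilon$, the bound tends to zero whenever $\delta\ge n^{-c}$ and $T\le\exp(n^c)$. If the labels are noisy, the training loss of most iterates therefore stays above the Bayes risk minus $o(1)$. The initialization may depend on the data. In particular, a dense network that starts at a memorizing solution must either diverge or forget the noise.

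**Remark 3.** The proof of (a) uses only the update of the output layer. The hidden layers may be trained by any method and with any step sizes. Part (a) also holds for the squared loss with a fresh random sign added to each sampled label. In that case $r_t^2$ replaces $|r_t|$ in (3), and $\mathrm{gap}_2$ replaces $\mathrm{gap}_1$.

## 4 The largest step sizes for deep ReLU networks allow memorization

In this section and the next, the inputs are unit vectors in $\mathbb R^d$ with $d\ge2$, the labels are $\pm1$, and
$$f(x)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad L\ge3,\qquad\sigma(u)=\max(u,\alpha u),\quad\alpha\in[0,1).$$
Gradients are computed by backpropagation with $\sigma'(0)=\alpha$. A network is *regular* if no hidden preactivation vanishes at a training input. It *interpolates* if $f(x_i)=y_i$ for all $i$.

With one hidden layer and inputs uniform on the sphere, the stable minima of such ReLU networks generalize (Wu and Su, 2023). A second hidden layer destroys this guarantee.

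**Theorem 3.** *Let $\alpha=0$, let the inputs be distinct and the labels arbitrary, and run SGD on the squared loss.*

*(a) If $\delta>2/L$, then for all widths and almost every initialization, the probability of converging to a regular interpolating network is zero.*

*(b) Let $0<\delta<2/L$, let $\varepsilon>0$, and let $\mu$ be any atomless distribution on the sphere. For suitable widths, there is an open set of initializations from which, with probability at least $1-\varepsilon$, SGD converges to a regular interpolating network that vanishes on a set of $\mu$-measure at least $1-\varepsilon$.*

The threshold is the same for random labels as for the simplest ones. Convergence of plain SGD with a large step size thus says nothing, by itself, about the test error of a deep ReLU network.

## 5 Weight decay and adaptive step sizes restore generalization in ReLU networks

The networks in Theorem 3 hide large weights in their second layer. We now give two ways to rule this out. Both bound the product
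$$P=|W_1|\cdots|W_L| .$$
This product bounds the Lipschitz constant of $f$, and it also bounds the test error. Indeed, the networks with $P\le\bar P$ have Rademacher complexity at most $(\sqrt{2L\log2}+1)\bar P/\sqrt n$ (Golowich et al., 2018, Theorem 1). Apply the standard Rademacher bound to the 2-Lipschitz loss $\min\{1,(1-yf)_+^q\}$. With probability at least $1-1/n$, all these networks satisfy
$$\Pr\big(yf(x)\le0\big)\le\hat R_q+C\,\frac{\bar P\sqrt L+\sqrt{\log n}}{\sqrt n},\tag{4}$$
where $C$ is an absolute constant.

Let $\tau=\langle|\nabla_\theta f|^2\rangle$. At a regular network, $f$ is locally affine in each single weight, so $\tau$ is exactly the trace of the Hessian of $\frac12\hat R_2$. Call a network *balanced* if $|W_1|^2=\dots=|W_L|^2=:N$, so that $P=N^{L/2}$.

**Theorem 4.** *For every $\lambda>0$, every stationary point of $\frac12\hat R_2+\frac\lambda2|\theta|^2$ is balanced. Every balanced network satisfies the following.*

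*(a) If $\alpha>0$ and $\hat R_2\le(1-\gamma)^2$ for some $\gamma\in(0,1]$, then*
$$N\le\Big(\frac{\tau}{(L-1)\alpha^2\gamma^2}\Big)^{L-1}.$$

*(b) Let $\alpha=0$ and $\nu>0$. Suppose that for every unit vector $w$, at least $\nu n$ inputs satisfy $w^\top x_i\ge\nu/\sqrt d$. If $\hat R_2\le\nu/16$, then*
$$N\le\frac d{\nu^3}\Big(\frac{16\,\tau}{(L-1)\nu}\Big)^{L-1}.$$

For uniform inputs and $n\ge Cd$, the condition on the inputs in (b) holds with high probability and an absolute $\nu$, by uniform convergence over half-spaces. Together with (4), Theorem 4 shows that flat minima generalize at every depth. The bound does not involve $\lambda$, so it survives as $\lambda\to0$.

The step size enters through the usual notion of stability for SGD. At a regular stationary point, let $H$ be the Hessian of the regularized loss on $b$ independently drawn training samples, and let $A=I-\delta H$. The point is *mean-square stable* if the map $\Sigma\mapsto\mathbb E[A\Sigma A]$ has spectral radius at most one.

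**Corollary 2.** *Let $0<\lambda\le b/(\delta n)$. Every regular stationary point that is mean-square stable has $\tau\le3Lb/\delta$. Under the hypotheses of Theorem 4(a) or 4(b), its Lipschitz constant is therefore bounded by a polynomial in $b/\delta$ that does not depend on $\lambda$, $n$ or the widths.*

**Remark 4.** Gradient flow preserves balance (Du et al., 2018). By (4) and Theorem 4, a flow started from a balanced point can fit random labels only by raising the Hessian trace to order at least $n^{1/(L(L-1))}$.

The second remedy scales the step of each layer with the size of that layer, in the spirit of You et al. (2017):
$$W_l[t+1]=W_l[t]-\delta\,|W_l[t]|^2\,\psi_t\,\nabla_{W_l}f(x_{i_t}).\tag{5}$$
This rule is invariant under the rescalings of the layers that leave $f$ unchanged.

**Theorem 5.** *Let $\alpha=0$, and run (5) on any training set.*

*(a) For the squared loss and almost every initialization, the following holds almost surely. If the iterates converge to a regular interpolating network, then this network has*
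$$P\le\Big(\frac2{L\delta}\Big)^{L/2}.$$

*(b) For the absolute loss, let $B\ge1$ and $\delta\le1/(250B)$. Suppose that $P[t_0]^{2/L}\ge10^4B/\delta$ at a stopping time $t_0$. Let $t_1\le\infty$ be the first time from $t_0$ on at which $\hat R_1>1/2$ or $\max_i|f(x_i)|>B$. With conditional probability at least $1-e^{-1/(100B\delta)}$,*
$$P[t]^{2/L}\ge P[t_0]^{2/L}\,e^{B\delta(t-t_0)-1}\qquad\text{for all }t_0\le t\le t_1 .$$

Part (b) identifies a point of no return. Once $P$ exceeds $(10^4B/\delta)^{L/2}$, the network either loses its fit or diverges exponentially.

**Remark 5.** The stochasticity is essential in this section. Let $K_l$ be the Gram matrix of the gradients $\nabla_{W_l}f(x_i)$, divided by $n$. In Example 3 we have $K_1\preceq I$ and $K_2=K_3=I/n$, and the squared layer norms are $2d$, $n(1+4d^2)$ and $n$. The full-batch version of (5) thus sees the sharpness $\lambda_{\max}(\sum_l|W_l|^2K_l)\le8d^2$, even when $n$ is exponential in $d$. If the layers are rescaled to equal norms, the largest Hessian eigenvalue becomes at most $8d^2n^{-2/3}$. So the trace in Theorem 4(b) cannot be replaced by the largest eigenvalue.

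## 6 Discussion

In a deep network, the step size controls the signals but not the weights that produce them. Whether it controls generalization depends on what the remaining weights can do. With an analytic activation they can do little, and then the absence of divergence is already a guarantee. With the ReLU they can store the whole training set, unless the training method ties the layers together.

The results have limits. They bound the generalization gap, and do not show that SGD reaches a small training loss or avoids divergence. The exponent $C$ in Sections 2 and 3 grows with the dimension and exponentially with the depth, so those bounds are asymptotic in $n$. Theorem 2 needs updates that do not vanish as the error shrinks, and we have not proved it for the squared loss without added label noise. It also remains open whether plain SGD on the absolute loss can memorize in a deep ReLU network without diverging.

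## Appendix

### A Proof of Theorem 1 and Corollary 1

Write $\|p\|_\infty$ for the supremum of $|p|$ on $[-1,1]^d$. The constant $C$ may increase from line to line.

**Lemma 1.** *Let $D\ge1$ be an integer with $n\ge CD^{2d}\log n$. With probability at least $1-n^{-2}$, every real polynomial $p$ of degree at most $D$ satisfies $\|p\|_\infty^q\le CD^{2d}\langle|p|^q\rangle$ for $q\in\{1,2\}$.*

*Proof.* Divide the cube into $J=(4dD^2)^d$ subcubes of side $1/(2dD^2)$. By the Chernoff bound, each contains at least $\rho n/(2J)$ inputs, except with total probability $Je^{-\rho n/(8J)}\le n^{-2}$. Markov's inequality for polynomials gives $\|\partial_jp\|_\infty\le D^2\|p\|_\infty$ for each coordinate $j$. Hence $|p|\ge\|p\|_\infty/2$ on a subcube containing a maximizer of $|p|$. ∎

**Lemma 2.** *For $R\ge1$ and $0<\eta<1$, there is a real polynomial $\pi$ of degree at most $CR\log(2R/\eta)$ such that $|\sigma(v)-\pi(v)|\le\eta$ for every vector $v$, of any dimension, with $|v|\le R$. Here $\sigma$ and $\pi$ act on each coordinate.*

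*Proof.* We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). If a function is holomorphic and bounded by $K$ inside the ellipse with foci $\pm1$ and semi-axis sum $\chi>1$, then its Chebyshev truncation of degree $m$ has error at most $2K\chi^{-m}/(\chi-1)$ on $[-1,1]$.

The function $g(\zeta)=\int_0^1\sigma'(u\zeta)\,du$ is holomorphic and bounded on the strip, and $\sigma(\zeta)=\sigma(0)+\zeta g(\zeta)$. Apply the theorem to $g(R\zeta)$ with $\chi=1+\omega/R$. This gives a polynomial $\tilde g$ of degree at most $CR\log(2R/\eta)$ with $|g-\tilde g|\le\eta/R$ on $[-R,R]$. Set $\pi(u)=\sigma(0)+u\tilde g(u)$. Then $|\sigma(v_j)-\pi(v_j)|\le\eta|v_j|/R$ for each $j$. Square and sum over $j$. ∎

**Proof of Theorem 1.** If the constant in the theorem is large, the condition $\log n\le n^{1/C}$ forces $n$ and $M$ to exceed any given constant. Put $\eta=e^{-(2L+1)M}$, and define
$$D_0=1,\qquad S_l=CD_l^{\,d}\sqrt M,\qquad D_{l+1}=D_l\,\lceil CS_l\log(2S_l/\eta)\rceil .$$
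These numbers do not depend on the network, and they are at most $M^C$ for $l\le L$. We work on the event that Lemma 1 holds for $D_0,\dots,D_L$.

*Step 1: approximation.* Fix a network that satisfies the hypotheses. We construct vector-valued polynomials $p_l$ of degree at most $D_l$ with
$$\|Z_l-p_l\|_\infty\le e_l:=\eta\,e^{2Ml},\qquad0\le l\le L .$$
Take $p_0=z_0$, and suppose that $p_l$ is given for some $l<L$. Since $Z_l$ is a part of $Z$ and $e_l\le1$, every unit vector $u$ satisfies
$$\langle(u^\top p_l)^2\rangle^{1/2}\le\sqrt M+1 .$$
Lemma 1 gives $\|u^\top p_l\|_\infty\le S_l$. Taking the supremum over $u$ yields $\|p_l\|_\infty\le S_l$, with no dependence on the width.

Let $\pi$ be the polynomial of Lemma 2 for $R=S_l$, and set
$$p_{l+1}=\big(p_l,\;W_{l+1}(p_l,\pi(p_l))\big).$$
Its degree is at most $D_{l+1}$. If $K$ is the Lipschitz constant of $\sigma$, then
$$\|Z_{l+1}-p_{l+1}\|_\infty\le e_l+e^M(e_l+Ke_l+\eta)\le(K+3)e^Me_l\le e_{l+1}.$$
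This completes the induction. The last coordinate $p$ of $p_L$ satisfies $\|f-p\|_\infty\le e^{-M}\le1/n$.

*Step 2: uniform convergence.* From $\hat R_q\le M$ we get $\langle|p|\rangle\le M+2$. Lemma 1 then gives $\|p\|_\infty\le S:=CD_L^{2d}(M+2)$.

The polynomials of degree at most $D_L$ that are bounded by $S$ form a ball in a normed space of dimension at most $m=(D_L+1)^d$. This ball has a $(1/n)$-net of size at most $(3Sn)^m$. The loss of each net element lies in $[0,(S+1)^2]$. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-2}$, every net element has
$$\mathrm{gap}_q\le CS^2\sqrt{m\log(3Sn)/n}\qquad\text{for }q=1,2 .$$
Replacing $f$ by the net element nearest to $p$ changes each risk by at most $CS/n$. Since $S$, $m$ and $\log n$ are at most $M^C$, the bound follows. The total failure probability is at most $(L+2)n^{-2}\le1/n$. ∎

**Proof of Corollary 1.** The output is linear in $W_L$, so the Hessian block for the entries of $W_L$ that multiply $Z$ is $\langle ZZ^\top\rangle$. Its largest eigenvalue is therefore at most $4/\delta\le M$, and Theorem 1 applies.

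At a Lyapunov stable equilibrium, the largest Hessian eigenvalue is at most $2/\delta$ by Lyapunov's indirect method. Stationarity in $W_L$ gives $\langle(f-y)f\rangle=0$, and hence $\hat R_2=\langle y^2\rangle-\langle f^2\rangle\le1$. ∎

### B Proof of Theorem 2

Put $m=\log T/(\delta\kappa\varepsilon)$ and $M=m^{2L+1}$. Then $m\ge2\log n$. If the constant in the theorem is large, $G\le1$ implies that $n$ is large, that $m\le n/4$, and that $M$ is admissible in Theorem 1. A plain network is a dense network with some weights equal to zero, so Theorem 1 covers both cases.

Let $X_t=\psi_t^2|Z(x_{i_t})|^2+|r_t|$, evaluated at $\theta[t]$. Recall that $\psi_t^2=1$. A bar denotes the average over $0\le t<T$, with signals evaluated at $\theta[t]$ and $x_{i_t}$.

*Step 1: the sampled hidden values are small on average.* Suppose that the run does not diverge. Let $h$ be the input to the output layer. Summing (2) and using (3) gives
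$$\delta^2\,\overline{|h|^2}\le\frac{|W_L[T]|^2}T+2\delta\,\big(\,\overline{|r|}+1\big)\le5 .$$
In case (a), $h=(Z,\sigma(Z))$, so $\overline X\le6/\delta^2$.

In case (b), put $A_l=\overline{|h_l|^2}$, so that $A_{L-1}\le5/\delta^2$. Let $2\le l\le L-1$ and $b_l=\partial f/\partial z_l$. We have $\nabla_{W_l}f=b_lh_{l-1}^\top$ and $|h_{l-1}|\ge1$. Therefore
$$\begin{aligned}|W_l[t+1]|^2-|W_l[t]|^2&=\delta^2|b_l|^2|h_{l-1}|^2-2\delta\psi_t\,b_l^\top z_l\\&\ge\tfrac12\delta^2|b_l|^2|h_{l-1}|^2-2|z_l|^2\\&\ge\tfrac12\delta^2\kappa^2|h_{l-1}|^2-2\alpha^{-2}|h_l|^2 .\end{aligned}$$
By (3), the average of the left side is at most one. Hence
$$A_{l-1}\le2(\delta\kappa)^{-2}\,(1+2\alpha^{-2}A_l).$$
Iterate this downward from $l=L-1$, and use $|Z|^2\le d+1+\alpha^{-2}\sum_{l=1}^{L-1}|h_l|^2$. In both cases we obtain, for large $n$,
$$\overline X\le C(\delta\kappa)^{-2L}\le\varepsilon M/8 .\tag{6}$$

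*Step 2: from sampled values to the whole training set.* Call a time $t$ *bad* if $\langle|Z|^2\rangle>M$ or $\hat R_1>M$ at $\theta[t]$. Let $Y_t=\min\{1,X_t/(nM)\}$. Write $\mathbb E_t$ for the expectation given the data and the run before $i_t$ is drawn.

For nonnegative numbers $u_i$ we have $\sum_i\min\{1,u_i\}\ge\min\{1,\sum_iu_i\}$. Hence at every bad time, $\mathbb E_tY_t\ge1/n$. We will use only $\mathbb E_tY_t\ge1/(2n)$.

Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb E_te^{-Y_t}\le\exp(-\mathbb E_tY_t/2)$. So $\exp\sum_{s<t}(\mathbb E_sY_s/2-Y_s)$ is a supermartingale. By Markov's inequality, with probability at least $1-1/n$,
$$\frac{\#\{\text{bad }t<T\}}{4n}\le\sum_{t<T}Y_t+\log n\le\frac{T\,\overline X}{nM}+\log n .$$
This estimate involves no conditioning on (3). On its intersection with (6), the fraction of bad times is at most
$$\frac\varepsilon2+\frac{4\log n}n\le\varepsilon,$$
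because $T\ge n^2$ and $\varepsilon\ge(2\log n)/m\ge(8\log n)/n$.

*Step 3: conclusion.* At a time that is not bad, $\lambda_{\max}\langle ZZ^\top\rangle\le\langle|Z|^2\rangle\le M$ and $\hat R_1\le M$. Also $|\theta[t]|\le\sqrt T\le e^M$. Outside a further event of probability $1/n$, Theorem 1 applies to all these times at once. It gives $\mathrm{gap}_1\le G$ if the constant in $G$ is large enough. ∎

For the variant in Remark 3, $\psi_t=r_t\pm1$ with a fair sign, and $r_t^2$ replaces $|r_t|$ in $X_t$. The last term of (2) gains the factor $\psi_t^2$, and $\psi_tf\le2r_t^2+2$. Step 1 then gives $\overline X\le10/\delta^2$. Given $i_t$, we have $|\psi_t|\ge1$ with probability at least $1/2$. So $\mathbb E_tY_t\ge1/(2n)$ still holds at bad times, now defined with $\hat R_2$, and the rest is unchanged.

### C Proof of Theorem 3

Fix a unit input $x$. Write $h_0=x$, $z_l=W_lh_{l-1}$ and $h_l=\sigma(z_l)$. Backpropagation gives $b_L=1$ and $b_l=\operatorname{diag}(\sigma'(z_l))W_{l+1}^\top b_{l+1}$. Put
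$$k_l=|\nabla_{W_l}f|^2=|b_l|^2|h_{l-1}|^2 .$$

**Lemma 3.** *If $\alpha=0$, then*
$$\prod_{l=1}^Lk_l\ge|f|^{2L-2}\qquad\text{and}\qquad\prod_{l=2}^Lk_l\ge|h_1|^2|f|^{2L-4}.$$
*If $\alpha>0$, then $\prod_{l=1}^{L-1}k_l\ge\alpha^{2L-2}|W_L|^2|f|^{2L-4}$.*

*Proof.* Since $\sigma(u)=u\sigma'(u)$, we have $f=b_l^\top z_l$ for every $l$. Let $l<L$. If $\alpha=0$, then $b_l$ vanishes on the inactive units, so $|f|=|b_l^\top h_l|\le|b_l||h_l|$. If $\alpha>0$, then $|h_l|\ge\alpha|z_l|$, so $|b_l||h_l|\ge\alpha|f|$. In that case also $|b_{L-1}|\ge\alpha|W_L|$. In each product, pair the factor $|b_l|^2$ of $k_l$ with the factor $|h_l|^2$ of $k_{l+1}$. ∎

**Lemma 4.** *Let $F_i$ be the step of (1) or (5) on sample $i$, for the squared loss. Let $\mathcal U$ be the set of regular networks at which $|\det DF_i|>1$ for all $i$. For almost every initialization, the probability of converging to a point of $\mathcal U$ is zero.*

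*Proof.* On each of finitely many activation patterns, $F_i$ agrees with a polynomial map whose derivative at $\theta=0$ is the identity. Such a map is a local diffeomorphism outside a null set. Hence the preimage under $F_i$ of a null set is null.

Cover $\mathcal U$ by countably many open balls $U$ on each of which every $F_i$ is smooth and injective, with $|\det DF_i|\ge c_U>1$. Fix a sequence of indices. The points that stay in $U$ for $t$ steps have volume at most $c_U^{-t}\operatorname{vol}(U)$, so those that stay forever form a null set. A trajectory that converges to a point of $\mathcal U$ stays in one of the balls from some time on. Its initial point therefore lies in a countable union of null sets. Fubini's theorem completes the proof. ∎

**Proof of Theorem 3.** (a) At a regular interpolating network, $DF_i=I-\delta\nabla f(x_i)\nabla f(x_i)^\top$. Its determinant is $1-\delta\sum_lk_l(x_i)$. Lemma 3 and the inequality of arithmetic and geometric means give $\sum_lk_l(x_i)\ge L$. So the determinant is less than $-1$, and Lemma 4 applies.

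(b) *Construction.* Choose orthogonal matrices $O_1,O_2,\dots$ whose rows are dense in the sphere and are not orthogonal to any $x_i$. Independent Haar matrices have these properties almost surely. Let $Q$ stack $O_1,\dots,O_m$, divided by $\sqrt m$, and let $W_1$ stack $Q$ and $-Q$. Then $|h_1(x)|=1$ on the sphere.

Let $s_i(x)$ be the sum of those coordinates of $h_1(x)$ that vanish at $x_i$. The closed sets $\{s_i=0\}$ decrease with $m$. Their intersection is $\{x_i\}$, because for every unit $x\ne x_i$ some row $w$ satisfies $w^\top x>0>w^\top x_i$. Take $m$ so large that each of these sets contains only one training input, and their union has $\mu$-measure less than $\varepsilon/2$. Choose a compact set $\Omega$ outside this union with $\mu(\Omega)\ge1-\varepsilon$.

Give the second layer $n$ units, with preactivations
$$z_{2,i}(x)=h_1(x_i)^\top h_1(x)-\Lambda s_i(x).$$
Then $z_{2,i}(x_i)=1$. For large $\Lambda$, we have $z_{2,i}\le-1$ on $\Omega$ and at the other training inputs. Set $W_l=2I-\mathbf 1\mathbf 1^\top$ for $3\le l<L$, and $W_L=(y_1,\dots,y_n)$. Call this network $\hat\theta$.

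Let $e_i$ be the $i$th coordinate vector. At $x_i$ we have $h_l=e_i$ and $b_l=y_ie_i$ for $2\le l<L$, and $b_1=y_ih_1(x_i)$. Hence $\hat\theta$ is regular, it interpolates, and $k_l(x_i)=1$ for all $l$ and $i$. Every network close to $\hat\theta$ is regular and vanishes on $\Omega$.

*Convergence.* Let $r\in\mathbb R^n$ be the vector of errors, and let $K$ be the Gram matrix of the gradients $\nabla f_{\hat\theta}(x_i)$. Then $K_{ii}=L$, and the last layer gives $K\succeq I$. Within distance $\beta$ of $\hat\theta$, a step on sample $i$ changes $r$ by $-\delta r_i(Ke_i+O(\beta))$. It therefore changes $V=r^\top K^{-1}r$ by
$$-\delta(2-\delta L)\,r_i^2+O(\beta)|r|^2 .$$
Fix a small $\beta$. Until the iterates leave the ball of radius $\beta$, the conditional expectation of $V$ contracts by a fixed factor at each step. Each step has length $O(\sqrt V)$, so the expected path length up to the exit is $O(\sqrt{V[0]})$.

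If $\theta[0]$ is close enough to $\hat\theta$, Markov's inequality shows that the iterates never leave the ball, with probability at least $1-\varepsilon$. On that event, almost surely, the path has finite length and $V\to0$. ∎

### D Proof of Theorem 4 and Corollary 2

**Proof of Theorem 4.** At a stationary point, $\lambda W_l=-\langle(f-y)\nabla_{W_l}f\rangle$. The inner product with $W_l$ gives $\lambda|W_l|^2=-\langle(f-y)f\rangle$, which does not depend on $l$.

(a) The hypothesis gives $\langle|f|\rangle\ge\gamma$. Put $\beta=(2L-4)/(L-1)\in[1,2)$. By Lemma 3, the inequality of means and Jensen's inequality,
$$\tau\ge(L-1)\,\alpha^2N^{1/(L-1)}\langle|f|^\beta\rangle\ge(L-1)\,\alpha^2\gamma^2N^{1/(L-1)} .$$

(b) Let $S$ be the set of samples with $|f|\ge1/2$ and $|\nabla f|^2\le4\tau/\nu$. By Markov's inequality, each condition excludes at most $\nu n/4$ samples. For each row $w$ of $W_1$, at least $\nu n/2$ samples of $S$ therefore satisfy $w^\top x_i\ge\nu|w|/\sqrt d$. Summing over the rows gives $\langle\mathbf 1_S|h_1|^2\rangle\ge\nu^3N/(2d)$.

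Choose a sample in $S$ with $|h_1|^2\ge\nu^3N/(2d)$. At this sample, Lemma 3 yields
$$\frac{\nu^3N}{2d}\,4^{-(L-2)}\le\prod_{l=2}^Lk_l\le\Big(\frac{4\tau}{(L-1)\nu}\Big)^{L-1},$$
which implies the claim. ∎

**Proof of Corollary 2.** Fix a layer $l$. Let $g_i=\nabla_{W_l}f(x_i)$, and let $\Pi$ be the orthogonal projection of the parameter space onto the span of the $g_i$. Its rank $m$ is at most $n$. The map $\Sigma\mapsto\mathbb E[A\Sigma A]$ is self-adjoint, so stability gives
$$\mathbb E|\Pi A\Pi|^2=\mathbb E\operatorname{tr}(\Pi A\Pi A)\le m .$$
Since $f$ is locally linear in $W_l$, we have $\Pi A\Pi=(1-\delta\lambda)\Pi-\frac\delta b\sum_{j=1}^bg_{i_j}g_{i_j}^\top$. Expand the square and drop the nonnegative cross terms between different positions in the batch:
$$m\ge m(1-2\delta\lambda)-2\delta\langle k_l\rangle+\frac{\delta^2}b\langle k_l\rangle^2 .$$
With $u=\delta\langle k_l\rangle/b$, this gives $u^2\le2u+2\delta\lambda n/b\le2u+2$, so $u<3$. Sum over $l$. ∎

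### E Proof of Theorem 5

(a) At a regular interpolating network, $\det DF_i=1-\delta\sum_l|W_l|^2k_l(x_i)$. By Lemma 3 and the inequality of means, the sum is at least $LP^{2/L}$. If $\delta LP^{2/L}>2$, the network belongs to the set $\mathcal U$ of Lemma 4.

(b) Put $U=P^{2/L}$. The update (5) gives
$$|W_l[t+1]|^2=|W_l|^2\big(1-2\delta\psi_tf+\delta^2|W_l|^2k_l\big),$$
where the right side is evaluated at $\theta[t]$ and $x_{i_t}$. Let $t_0\le t<t_1$. The geometric mean is superadditive, so Lemma 3 gives
$$\frac{U[t+1]}{U[t]}\ge1-2B\delta+\delta^2U[t]\,|f|^{2-2/L}\ge e^{-4B\delta}\big(1+\delta^2U[t]\,|f|^{2-2/L}\big).$$

Let $\xi_t$ be the indicator of $|f(x_{i_t})|\ge1/4$. Since $\hat R_1\le1/2$, its conditional mean is at least $1/3$. If $\xi_t=1$ and $U[t]\ge10^4B/(e\delta)$, the last factor above is at least $1+200B\delta\ge e^{100B\delta}$. Hence, whenever $U[t]\ge U[t_0]/e$,
$$\log U[t+1]-\log U[t]\ge B\delta\,(100\,\xi_t-4).\tag{7}$$

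The conditional mean of $e^{0.05-\xi_t}$ is at most $e^{0.05}\big(\frac23+\frac1{3e}\big)<1$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-1/(100B\delta)}$,
$$B\delta\sum_{s=t_0}^{t-1}(5-100\,\xi_s)<1\qquad\text{for all }t_0\le t\le t_1 .$$
On this event, summing (7) gives $\log U[t]-\log U[t_0]\ge B\delta(t-t_0)-1$. This inequality keeps $U[t]\ge U[t_0]/e$, so it holds for all $t_0\le t\le t_1$ by induction. ∎
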